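# Foresight Makes Rationality Costly: Minimax Rates for Learning the Quantal Stackelberg Equilibrium with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax regret of learning a quantal Stackelberg equilibrium in a Markov game with $S$ states, $A$ leader actions and $B$ follower actions. The follower has rationality $\eta$ and discount factor $\gamma$, and his rewards are never observed. Under mild conditions on the parameters, we show that the coefficient of $\sqrt T$ in the minimax regret is
$$S\sqrt{AB}\cdot\min\{\gamma\eta,\sqrt S\},$$
up to factors polynomial in the horizon and logarithmic in $S,A,B$. The leading term therefore grows linearly with rationality and then saturates. At saturation, the sample complexity is cubic in the number of states.

The lower bound holds even if both reward functions are known. The upper bound needs no identifiability assumption. For $\gamma=1$ and $\eta\ge1$, it improves the leading term of Chen, Wang and Yang (2023) by a factor of $\max\{\eta,\sqrt S\}\sqrt{AB}$, up to horizon and logarithmic factors.

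## 1 Introduction

In a leader-follower Markov game, the leader announces a policy and the follower adapts to it. Chen, Wang and Yang (2023) introduced the learning problem in which the follower plays a logit response and the leader sees his actions but not his rewards. Her target is the quantal Stackelberg equilibrium (QSE).

For a farsighted follower, their Theorem 7.2 bounds the regret by an eluder dimension and a log-covering number. In a tabular game with horizon $H$, these are $\tilde O(HSAB)$ and $\tilde O(HS^2AB)$. Up to horizon and logarithmic factors, the resulting leading term is $(1+\eta)S^{3/2}AB\sqrt T$. A Markov decision process of the same size has rate $\sqrt{SABT}$ (Azar et al., 2017).

It is natural to suspect that the factor $\eta$ is an artifact. In logistic bandits, the scale of the logits can be confined to lower-order terms (Faury et al., 2020; Abeille et al., 2021). Zhang (2026) proves the same for QSE with a myopic follower. We show that foresight changes the answer.

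A farsighted follower plans with the true transition kernel, so his logits amplify an error in that kernel by $\eta$. The leader has two ways to evaluate a state-action triple. She can watch its successor states, at a cost of order $\eta^2S$ visits. She can also read the follower's choices. These are $\eta$ times more sensitive, but each is only one linear measurement of the kernel, and the cost is of order $S^2$ visits. The smaller of the two costs determines the rate.

Making this precise raises three challenges. **(a)** The leader chooses her measurements adaptively, and every earlier choice of the follower leaks information about later transitions. **(b)** The follower's reward is not identifiable, so the product of reward error and transition error is not automatically of second order. **(c)** A union bound over all policies loses polynomial factors in the numbers of actions.

**Our Contributions.**

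- **(i)** We prove a lower bound for all adaptive algorithms (Theorem 4.1). To handle (a), we extend the likelihood holomorphically in one transition parameter and apply moment matching.
- **(ii)** We give an algorithm with a matching leading term (Theorem 5.5). For (b), we show that one potential function accounts for the non-identifiability under all policies. For (c), we write the gradient of the leader's value as an average of vectors with only $O(SH)$ parameters.
- **(iii)** Neither leading term contains $\log T$, so the two bounds determine the asymptotic coefficient of $\sqrt T$ up to horizon and logarithmic factors (Corollary 5.6). Either the factor $\eta$ or a factor $\sqrt S$ can be removed from the earlier bound, but not both.

## 2 Related Works

**Learning Stackelberg Equilibria.** Bai et al. (2021) and Zhong et al. (2021) study best-responding followers. Our model is that of Chen, Wang and Yang (2023). The operator $G$ in Section 5 is their first-order quantal response error, and Lemma B.1 adapts their recursion. Their farsighted theorems require a linear constraint on the follower's reward. Our hard instances satisfy this constraint, and our algorithm does not need it. Zhang (2026) obtains the minimax leading term $\tilde O(dH^{3/2}\sqrt T)$ for myopic followers in $d$-dimensional linear games, and also exploits sparse commitments.

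**Estimating Nonsmooth Functionals.** Moment-matching lower bounds for the $\ell_1$ norm are due to Lepski et al. (1999) and Cai and Low (2011). For distributions, see Valiant and Valiant (2011) and Jiao et al. (2018). The preprint [OVE] (2026) treats adaptive linear measurements on the cube by switching the prior one coordinate at a time. We use the same switching argument, but our observations pass through the follower's Bellman recursion, which requires Lemma 4.2. Placing hard problems at the leaves of a tree is standard (Jin et al., 2020; Domingues et al., 2021).

**Experimental Design and Dynamic Discrete Choice.** Our algorithm combines several known devices:

- phased elimination with optimal design (Kiefer and Wolfowitz, 1960; Lattimore and Szepesvári, 2020), with confidence levels as in Audibert and Bubeck (2009);
- exploration by disagreement between models, as in reward-free learning (Chen, Mei and Bai, 2022);
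- one-step estimation (van der Vaart, 1998).

Invariance under potentials is due to Ng et al. (1999). Representing values along reference actions goes back to Hotz and Miller (1993) and Arcidiacono and Miller (2011). We randomize the reference actions to reduce metric entropy.

## 3 Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant. We write $\mathrm{Hel}(p,q)=\|\sqrt p-\sqrt q\|_2$ and $\|v\|_\Lambda^2=v^\top\Lambda v$. Symbols introduced in Section 4 are local to it and to Appendix A.

### 3.1 Leader-Follower Markov Game

Let $A,B\ge2$. A model $M=(r,u,P)$ consists of follower rewards $r_h(s,a,b)\in[0,1]$, leader rewards $u_h(s,a,b)\in[0,1]$, and kernels $P_h(\cdot\mid s,a,b)$ for $h\in[H]$.

A leader policy $\pi$ consists of prescriptions $\pi_h(\cdot\mid s,b)$, which are distributions over her actions. We write $[x]^\pi(s,b)=\sum_a\pi_h(a\mid s,b)x(s,a,b)$ and $P^\pi=[P]^\pi$. For $\eta>0$ and $\gamma\in[0,1]$, the follower's response $\nu^\pi$ is given by
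$$Q_h^\pi=[r_h+\gamma P_hV_{h+1}^\pi]^\pi,\qquad V_h^\pi(s)=\frac1\eta\log\Big(\frac1B\sum_be^{\eta Q_h^\pi(s,b)}\Big),\qquad \nu_h^\pi(b\mid s)=\frac{e^{\eta(Q_h^\pi(s,b)-V_h^\pi(s))}}{B}.$$
The factor $1/B$ shifts values by constants and does not change the response. The leader's values are
$$U_h^\pi=[u_h+P_hW^\pi_{h+1}]^\pi,\qquad W_h^\pi(s)=\sum_b\nu_h^\pi(b\mid s)U_h^\pi(s,b),\qquad J(\pi)=\mathbb E\,W_1^\pi(s_1),$$
with $V_{H+1}=W_{H+1}=0$. All values lie in $[0,H]$, so
$$e^{-\eta H}/B\le\nu_h^\pi(b\mid s)\le e^{\eta H}/B.\tag{1}$$
A maximizer $\pi^*$ of $J$, together with its response, is a QSE.

### 3.2 Information Structure and Performance Metrics

The leader knows $\eta$, $\gamma$, the initial distribution and the number of episodes $T$. In episode $t$ she announces $\pi^t$. She then observes the states, both players' actions and her own rewards. We define
$$\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi),\qquad \mathrm{Reg}(T)=\sum_{t\le T}\mathrm{SubOpt}(\pi^t).$$
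Let $R^*(T)$ be the infimum over algorithms of $\sup_M\mathbb E\,\mathrm{Reg}(T)$.

## 4 Lower Bound with a Farsighted Follower

Define the effective rationality $L=\eta\sum_{t=1}^{\lfloor H/2\rfloor}\gamma^t$. For $H\ge2$, it lies between $\gamma\eta$ and $\gamma\eta H$.

**Theorem 4.1 (Lower Bound).** *Suppose that*
$$S\ge C,\qquad \log(AB)\le\sqrt S,\qquad H\ge C\log S,\qquad L\ge C\log^2(SB),\tag{2}$$
*and let $T\ge S^3AB\log S$. For every algorithm that plays $T$ episodes and outputs a policy $\hat\pi$, there is a model with*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\,S\min\{L,\sqrt S\}\sqrt{\frac{AB}{T\log S}}.$$
*Consequently, $R^*(T)\ge cS\min\{L,\sqrt S\}\sqrt{ABT/\log S}$. Both bounds hold even if $r$ and $u$ are known.*

*Proof.* The proof is in Appendix A.

The benchmark policy in the proof ignores $b$. The theorem therefore also holds when commitments cannot depend on the follower's action, as in Zhang (2026). With $A=B=2$, the game is linear of dimension $d=4S$, and for $L\ge\sqrt S$ the regret is $\tilde\Omega(d^{3/2}\sqrt T)$. Thus the myopic rate $d\sqrt T$ does not extend to farsighted followers.

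### 4.1 The Hard Instances

Let $n=\lfloor S/8\rfloor$, $k=\lfloor\log_2(B-1)\rfloor$ and $\tau=1+\lfloor\log_2(S/8)\rfloor$.

**States.** Play starts at the root of a complete binary tree and reaches a leaf at step $\tau$. Leader action $1$ moves left and her other actions move right. From a leaf, play moves to an absorbing state. The absorbing states are $2n$ *hidden* states $(j,\pm)$, $2k$ *code* states $[l,\pm]$, a *high* state and a *low* state. By (2), this uses at most $S$ states.

**Arms.** We identify $2^k$ follower actions with $\{\pm1\}^k$ and call them *entering* actions. The others are *exit* actions, and $1\le B-2^k\le2^k$. An *arm* is a triple $i=(s,a,b)$ with $s$ a leaf and $b$ entering. It is *pulled* if it occurs at step $\tau$. The number of arms satisfies $SAB/32\le K\le SAB$.

**Rewards.** The leader earns $1$ if the follower enters at step $\tau$, and nothing otherwise. Fix an action $b_0$. During steps $\tau+1,\dots,\tau+\lfloor H/2\rfloor$, the follower earns $\mathbf 1\{a=1,b\ne b_0\}$ in hidden and code states, and $\mathbf 1\{b\ne b_0\}$ in the high state. All his other rewards are zero. In particular $r_h(s,a,b_0)=0$, which is a constraint of the form required by Chen, Wang and Yang (2023).

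Put $\bar L=L\eta^{-1}\log\big((1+(B-1)e^\eta)/B\big)$. Jensen's inequality gives $\bar L\in[L/2,L]$. At each absorbing state,
$$\gamma\eta V^\pi_{\tau+1}(s)=\bar L\,x(s)\quad\text{for some }x(s)\in[0,1].$$
We have $x(\text{high})=1$ and $x(\text{low})=0$. At every hidden or code state, the leader can separately attain $x=0$ or $x=1$.

**Transitions.** Each arm $i$ has an unknown vector $z^i\in[-1,1]^n$. Fix $\varepsilon\in(0,1]$ and let $\alpha=8\varepsilon/\bar L\le1$. The transitions out of a leaf are as follows, with all remaining mass sent to the low state.

| | hidden $(j,\pm)$ | code states | high |
|---|---|---|---|
| arm $i=(s,a,b)$ | $(1\pm\alpha z^i_j)/(8n)$ | $1/(4k)$ on each $[l,b_l]$ | $0$ |
| exit action | $1/(8n)$ | $1/(8k)$ on each $[l,\pm]$ | $p$ |

Here $\chi=\bar L/(8k)$ and $\bar Lp=k\log(2\cosh\chi)-\log(B-2^k)$. Then $0\le p\le\frac18+\frac{\log B}{\bar L}\le\frac12$. If $k=0$, the code terms are absent and $p=0$.

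Let $y_j=x(j,+)-x(j,-)$ and $y'_l=x[l,+]-x[l,-]$. The odds that the follower enters at leaf $s$ are
$$O(s)=\sum_{b\in\{\pm1\}^k}w_b\exp\Big(\frac\varepsilon n\sum_a\pi_\tau(a\mid s,b)\langle z^{(s,a,b)},y\rangle\Big),\qquad w_b=\frac{e^{\chi\langle b,y'\rangle}}{(2\cosh\chi)^k}.\tag{3}$$
We always have $\sum_bw_b\le1$. When $y'=b$, the sum equals $1$ and $w_b\ge1-ke^{-2\chi}$.

Thus the leader selects $s$ with the tree, $b$ with the code states and $a$ directly. With the best choice of $y$, the quality of arm $i$ is $\|z^i\|_1$.

### 4.2 What the Leader Can Learn about One Coordinate

**Lemma 4.2 (Holomorphic Extension).** *Suppose that $\theta:=288\,\varepsilon^2\big(n^{-2}+\bar L^{-2}n^{-1}\big)\le1/2$. Run any algorithm for finitely many episodes, and let $E$ be an event on which arm $i$ is pulled at most $N$ times. Fix all parameters except $t=z^i_j$. Then $t\mapsto\mathbb P(E)$ extends holomorphically to $|t|<2$, with modulus at most $e^{\theta N}$.*

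*Proof.* The proof is in Appendix A.1.

The two terms of $\theta$ correspond to the follower's choices and to the observed transitions.

## 5 A Matching Upper Bound

Let $\Gamma=SABH\,e^{\eta H^2}\log(eT)$. We write $x\preccurlyeq y$ if $x\le\Gamma^cy$ for an absolute constant $c$. Let $n_0=\lceil\Gamma^{c_0}\rceil$, where the absolute constant $c_0$ is chosen last. No exponent hidden in $\preccurlyeq$ depends on $c_0$.

Let $\Pi^\circ$ be the finite set of policies whose prescriptions each use at most three actions, with probabilities that are multiples of $1/T$.

### 5.1 Error Decomposition around a Pilot Model

Let $\mathrm{dist}_\pi(M,M')$ be the maximum over $h$ of the Hellinger distance between the laws of $(s_h,b_h,a_h,u_h,s_{h+1})$ under $\pi$ in the two models. Let $\ell_h(s,a,b)$ be the Hellinger distance between the two conditional laws of $(u_h,s_{h+1})$. Then $\|P-P'\|_1\le2\ell$ and $|u-u'|\le\ell^2/2$.

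**Lemma 5.1 (Pilot).** *Let $\Pi'\subseteq\Pi^\circ$ and $n\le T$. There is a procedure that plays at most $n$ episodes with policies in $\Pi'$ and returns a set of models $\mathcal C$. With probability at least $1-T^{-2}$, the true model $M$ lies in $\mathcal C$, and $\mathrm{dist}_\pi(M,M')\preccurlyeq n^{-1/2}$ for all $M'\in\mathcal C$ and $\pi\in\Pi'$.*

Fix a model and a policy $\pi$, and write $\|x\|_\pi^2=\sum_h\mathbb E^\pi x_h^2$. For a follower policy $\beta$ and scalar or vector functions $x_h(s,b)$, define
$$\mathcal Q_h^\beta[x](s,b)=\mathbb E^{\pi,\beta}\Big[\sum_{l\ge h}\gamma^{l-h}x_l\,\Big|\,s_h=s,b_h=b\Big],\qquad G^\beta_h[x]=\mathcal Q^\beta_h[x]-\sum_{b'}\beta_h(b'\mid s)\mathcal Q^\beta_h[x](s,b').$$
We omit $\beta$ when it is the quantal response. By Cauchy–Schwarz, $\|G[x]\|_\pi\le H\|x\|_\pi$.

Now let $n_0\le n\le T$, and suppose that a pilot model $\hat M$ satisfies
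$$\mathrm{dist}_\pi(M,\hat M)\preccurlyeq n_0^{-1/2}\ \text{ on }\Pi^\circ,\qquad \mathrm{dist}_\pi(M,\hat M)\preccurlyeq n^{-1/2}\ \text{ on }\Pi'.\tag{4}$$
Hats denote quantities in $\hat M$. For the rest of this section, norms and $G$ are also computed in $\hat M$.

Let $d=SABH$ and $D=d(S+1)$. A vector in $\mathbb R^D$ has one block for each tuple $i=(h,s,a,b)$. Each block has one reward coordinate and $S$ transition coordinates. Define
$$\phi_h^\pi=\big[e_{(h,s,a,b)}\otimes(1,\gamma\eta\hat V^\pi_{h+1})\big]^\pi,\qquad \psi^\pi=G[\phi^\pi],$$
$$v_\pi=\sum_h\hat{\mathbb E}^\pi\Big[\hat U_h^\pi\psi^\pi_h+e_{(h,s_h,a_h,b_h)}\otimes(0,\hat W^\pi_{h+1})\Big].$$

**Lemma 5.2 (Linearization).** *Under (4), there is $\delta\in\mathbb R^D$ with transition coordinates $P-\hat P$ and $\|\delta\|_2\preccurlyeq1$ such that, for every $\pi\in\Pi'$:*

1. $\|\langle\psi^\pi,\delta\rangle\|_\pi+\|\ell\|_\pi\preccurlyeq n^{-1/2}$;
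2. $\sum_h\hat{\mathbb E}^\pi\big|\nu_h^\pi/\hat\nu_h^\pi-1-\langle\psi_h^\pi,\delta\rangle\big|\preccurlyeq(nn_0)^{-1/2}$;
3. $|J(\pi)-\hat J(\pi)-\langle v_\pi,\delta\rangle|\preccurlyeq(nn_0)^{-1/2}$.

**Lemma 5.3 (Random Reference Actions).** *Draw a deterministic follower policy $\beta$ by sampling each $\beta_h(s)\sim\hat\nu^\pi_h(\cdot\mid s)$ independently. Let $\psi^{\pi,\beta}=G^\beta[\phi^\pi]$. Then $\mathbb E_\beta\psi^{\pi,\beta}=\psi^\pi$, and for every norm,*
$$\sum_h\hat{\mathbb E}^\pi\mathbb E_\beta\|\psi_h^{\pi,\beta}\|\le2H\sum_h\hat{\mathbb E}^\pi\|\psi_h^\pi\|.$$

These three lemmas are proved in Appendix B. The last is useful because $\psi_h^{\pi,\beta}(s,b)$ depends only on $\hat V^\pi$ and on at most $SH+1$ prescriptions.

### 5.2 Policy Evaluation via a One-Step Correction

We estimate $\delta$ by weighted regression. By Lemma 5.2, we can fix $\omega=\Gamma^{-c}$ such that, for all $\pi\in\Pi'$,
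$$n\|\langle\psi^\pi,\delta\rangle\|_\pi^2+4Sn\|\ell\|_\pi^2+\|\delta\|_2^2\le1/\omega.\tag{5}$$

Let $q^\pi$ denote visitation probabilities in $\hat M$, and ignore tuples that no policy in $\Pi'$ reaches. Choose a distribution $\lambda_1$ on $\Pi'$ that maximizes $\sum_i\log\bar q(i)$, where $\bar q=\sum_\pi\lambda_1(\pi)q^\pi$.

**Sites.** The regression uses two kinds of sites. A site $o$ has a true outcome law $p_o$, a pilot law $\hat p_o$, a reference measure $\bar p_o$, features $x_o$ and a weight $w_o$.

- A *transition site* is a tuple $i$, with outcome $s'$. Set $\bar p_i=\hat P(\cdot\mid i)+1/S$ and $x_i(s')=e_i\otimes(0,e_{s'})/\bar p_i(s')$. The site is *heavy* if $\bar q(i)\ge\omega^2e^{-\eta H}/(SBd)$, and *light* otherwise. Its weight is $\bar q(i)$ if heavy and $\omega\bar q(i)$ if light.
- A *choice site* is a triple $(\pi,h,s)$, with outcome $b$. Set $\bar p_o=\hat\nu_h^\pi(\cdot\mid s)$ and $x_o(b)=\psi_h^\pi(s,b)$. The site is heavy if $q_h^\pi(s)\ge\omega/S$. Let $m_h^\pi(s)$ be $q_h^\pi(s)$ if heavy and $\omega q_h^\pi(s)$ if light. Its weight is $\lambda_2(\pi)m_h^\pi(s)$.

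To define $\lambda_2$, put $\Sigma_o=\sum_z\bar p_o(z)x_o(z)x_o(z)^\top$ and
$$\Lambda_0=\frac\omega nI+\sum_iw_i\Sigma_i,\qquad \Sigma_\pi=\sum_{h,s}m_h^\pi(s)\Sigma_{(\pi,h,s)},\qquad \Lambda=\Lambda_0+\sum_\pi\lambda_2(\pi)\Sigma_\pi.$$
The distribution $\lambda_2$ on $\Pi'$ maximizes $\log\det\Lambda$. By Carathéodory's theorem, we may take both designs to have at most $k_*=D^2+1$ support points. Sites of weight zero are not sampled.

**Data.** Play each $\pi$ in the support of $\lambda_1$ for $\lceil n\lambda_1(\pi)\rceil$ episodes. At each heavy transition site, keep the first $n_i=\lceil n\bar q(i)/4\rceil$ outcomes.

Separately, play each $\pi$ in the support of $\lambda_2$ for $N_\pi=\lceil n(\lambda_2(\pi)+1/k_*)\rceil$ episodes. At each of its heavy choice sites, keep the first $n_o=\lceil N_\pi q_h^\pi(s)/4\rceil$ outcomes. The two parts use at most $5n$ episodes in total.

**Estimator.** Let $\tilde p_o$ be the empirical law of the kept outcomes. Set
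$$\hat\delta=\Lambda^{-1}\sum_{o\text{ heavy}}w_o\sum_z(\tilde p_o-\hat p_o)(z)\,x_o(z),\qquad \tilde J(\pi)=\hat J(\pi)+\langle v_\pi,\hat\delta\rangle,$$
and clip $\tilde J$ to $[0,H]$.

**Proposition 5.4 (Uniform Evaluation).** *Let*
$$\Xi=CH^{7/2}S\,\min\{1+\gamma\eta H^{3/2},\sqrt S\}\sqrt{AB\log(SABH)}.$$
*Under (4), for each $x\in[0,2\log T]$, with probability at least $1-Ce^{-x}$,*
$$\max_{\pi\in\Pi'}|\tilde J(\pi)-J(\pi)|\le\Xi\sqrt{(1+x)/n}.$$

*Proof.* The proof is in Appendix C.1.

### 5.3 Online Algorithm

**Algorithm 1 (Elimination with One-Step Correction).**

1. Run the pilot on $\Pi_1=\Pi^\circ$ with budget $n_0$, obtaining $\mathcal C_0$.
2. For $k=1,2,\dots$, until $T$ episodes have been played:
   - Run the pilot on $\Pi_k$ with budget $n_k=2^kn_0$, obtaining $\mathcal C_k$.
   - Pick $\hat M\in\mathcal C_0\cap\mathcal C_k$ and compute $\tilde J$ with $(\Pi',n)=(\Pi_k,n_k)$. If the intersection is empty or a site has too few outcomes, set $\tilde J\equiv0$.
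   - Pad the phase to $6n_k$ episodes with policies from $\Pi_k$.
   - Set $\Pi_{k+1}=\{\pi\in\Pi_k:\tilde J(\pi)\ge\max_{\Pi_k}\tilde J-2\epsilon_k\}$, where $\epsilon_k=\Xi\sqrt{(1+\log(T/n_k))/n_k}$.

**Theorem 5.5 (Regret of Algorithm 1).** *For every model and all $\eta>0$, $\gamma\in[0,1]$ and $T$,*
$$\mathbb E\,\mathrm{Reg}(T)\le CH^{7/2}S\,\min\{1+\gamma\eta H^{3/2},\sqrt S\}\sqrt{ABT\log(SABH)}+\Gamma^C.$$

*Proof.* The proof is in Appendix C.2.

The additive term is polylogarithmic in $T$. It is exponential in $\eta H^2$, as is the additive term of Chen, Wang and Yang (2023) when $\gamma=1$. Condition (2) implies $\gamma\eta H\ge1$, so our two theorems give the following.

**Corollary 5.6 (Minimax Coefficient).** *Assume (2), and let $\Theta=S\sqrt{AB}\min\{\gamma\eta,\sqrt S\}$. Then*
$$\frac{c\,\Theta}{\sqrt{\log S}}\le\liminf_{T\to\infty}\frac{R^*(T)}{\sqrt T}\le\limsup_{T\to\infty}\frac{R^*(T)}{\sqrt T}\le CH^5\,\Theta\sqrt{\log(SABH)}.$$

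For $\gamma=1$ and any $\eta\ge1$, condition (2) allows $H=O(\log^2(SB))$. The two sides then differ by a polylogarithmic factor, uniformly in $\eta$.

Outputting a uniformly chosen $\pi^t$ turns regret into suboptimality. As $\epsilon\to0$, finding an $\epsilon$-optimal policy therefore takes $S^2AB\min\{\gamma^2\eta^2,S\}/\epsilon^2$ episodes, up to horizon and logarithmic factors.

## 6 Conclusion

With a farsighted follower, rationality multiplies the leading term of the regret until it reaches $\sqrt S$. Beyond that point, the follower's choices are the better source of information about the transitions, and the leading term stops growing. We have not determined the exponent of $H$, the best additive term, or the rate when $L$ is below the threshold in (2). We make no claim that Algorithm 1 is computationally efficient.

## A Proofs for the Lower Bound

### A.1 Proof of Lemma 4.2

All expectations and responses in this proof are taken at $t=0$.

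**Step 1. Perturbing the Bellman Recursion.** Consider one episode with policy $\pi$. Let $q$ be the probability that arm $i$ is pulled. Let $q_h(s)$ and $q_h(s,b)$ be its conditional versions at step $h$. For complex $|t|<2$, put $\zeta=\varepsilon y_jt/n$. Since $S$ is large, $|\zeta|\le2/n\le1/(12\tau^2)$.

Using the principal logarithm, define
$$\Delta_\tau(s,b)=\zeta q_\tau(s,b),\qquad \Delta_h(s)=\log\sum_b\nu_h(b\mid s)e^{\Delta_h(s,b)},\qquad \Delta_{h-1}(s,b)=\gamma(P_{h-1}^\pi\Delta_h)(s,b).$$
For $t\in[-1,1]$, these are the changes in $\eta Q$ and $\eta V$ caused by $t$.

For $|w|\le1/2$, both $|e^w-1-w|$ and $|\log(1+w)-w|$ are at most $|w|^2$. Hence, if all $|\xi_b|\le\kappa\le1/6$,
$$\Big|\log\sum_b\nu_be^{\xi_b}-\sum_b\nu_b\xi_b\Big|\le3\kappa\sum_b\nu_b|\xi_b|.$$
Backward induction with $\kappa=2|\zeta|$ gives, for both states and state-action pairs,
$$|\Delta_h-\gamma^{\tau-h}\zeta q_h|\le12(\tau-h+1)|\zeta|^2q_h\le|\zeta|q_h/\tau.\tag{6}$$
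Indeed, (6) implies $|\Delta_h|\le2|\zeta|q_h$, so each logarithm adds at most $12|\zeta|^2q_h$ to the error. The induction also shows that every $\Delta_h$ is holomorphic in $t$.

**Step 2. One Episode.** Let $X=\sum_{h\le\tau}(\Delta_h(s_h,b_h)-\Delta_h(s_h))$. Then $|X|\le4\tau|\zeta|\le1/3$. By (6),
$$X=\zeta\sum_{h\le\tau}\gamma^{\tau-h}\big(q_h(s_h,b_h)-q_h(s_h)\big)+X',\qquad |X'|\le2|\zeta|,\qquad \mathbb E|X'|\le2|\zeta|q.$$
The differences in the sum are distinct increments of the Doob martingale of the indicator that $i$ is pulled. The first term therefore has second moment at most $|\zeta|^2q$. It follows that $\mathbb E|X|^2\le9|\zeta|^2q$.

Let $Y=\pm1$ if $i$ is pulled and the next state is $(j,\pm)$, and let $Y=0$ otherwise. Then $\mathbb EY^2=q/(4n)$. Behavior in the absorbing states does not depend on $t$, so the likelihood ratio of the episode is $R=e^X(1+\alpha tY)$.

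We have $\mathbb ER=1$ on $[-1,1]$, and hence on the whole disc by the identity theorem. Also $|R-1|\le2|X|+3\alpha|Y|$. Therefore
$$\mathbb E|R|^2=1+\mathbb E|R-1|^2\le1+72|\zeta|^2q+\frac{18\alpha^2q}{4n}\le e^{\theta q}.$$

**Step 3. Adaptive Episodes.** Index the episodes by $e$, and let $N_i$ count the pulls of $i$. The function $F(t)=\mathbb E[\mathbf 1_E\prod_eR_e]$ is holomorphic and equals $\mathbb P(E)$ on $[-1,1]$.

By successive conditioning, both $e^{-\theta\sum_eq_e}\prod_e|R_e|^2$ and $e^{\theta\sum_eq_e-2\theta N_i}$ have mean at most $1$. The second claim uses $1-e^{-2\theta}\ge\theta$. Cauchy–Schwarz now gives
$$|F(t)|^2\le\mathbb E\big[\mathbf 1_Ee^{\theta\sum_eq_e}\big]\le e^{2\theta N}.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.1

We use Lemma 1 of Cai and Low (2011), together with Bernstein's bound on polynomial approximation of $|t|$ quoted there. For every even $m\ge2$, there are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments up to order $m$ such that
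$$g:=a_1-a_0\ge c/m,\qquad\text{where } a_v=\int|t|\,d\mu_v.$$

Let $m$ be the least even integer with $m\ge2\log_2(200n)$, and let $N=\lceil100T/K\rceil$. Choose $\varepsilon$ so that $\theta N=m/3$. Since $N\ge100S^2\log S$, we have $\theta\le1/2$ and $\varepsilon^2\le mn^2/(864N)\le1$. Moreover,
$$\varepsilon g\gtrsim\frac{\min\{n,\bar L\sqrt n\}}{\sqrt{mN}}\gtrsim S\min\{L,\sqrt S\}\sqrt{\frac{AB}{T\log S}}.\tag{7}$$

Under the prior $\mathbb P_0$, all coordinates of all arms are independent with law $\mu_0$. Under $\mathbb P_i$, the coordinates of arm $i$ have law $\mu_1$ instead.

**Step 1. Some Planted Arm Is Missed.** Play $\hat\pi$ in an extra episode $T+1$. Let $E_i$ be the event that $i$ is pulled at most $N$ times in the first $T$ episodes and is not pulled in the last. Since $\sum_i\mathbb P_0(E_i^c)\le T/N+1$, some arm has $\mathbb P_0(E_i^c)\le1/50$. Fix this arm $i=(s,a,b)$.

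Pass from $\mathbb P_0$ to $\mathbb P_i$ one coordinate at a time, conditioning on all other coordinates. By Lemma 4.2 and Cauchy's estimate, the $l$-th Taylor coefficient of $\mathbb P(E_i)$ in the switched coordinate has modulus at most $2^{-l}e^{m/3}$. The terms with $l\le m$ cancel. Each switch thus changes the probability by at most
$$2^{1-m}e^{m/3}\le2^{1-m/2}\le\frac1{100n}.$$
Hence $\mathbb P_i(E_i^c)\le0.03$. Writing $q(\pi)$ for the probability that $i$ is pulled under $\pi$, we get $\mathbb E_i\,q(\hat\pi)\le0.03$.

**Step 2. Missing It Is Costly.** Put $t_0=a_0+g/8$. Consider the event
$$\|z^{i'}\|_1/n\le t_0\ \text{ for all }i'\ne i,\qquad \big|\|z^i\|_1/n-a_1\big|\le g/8.$$
By Hoeffding's inequality and (2), it fails under $\mathbb P_i$ with probability at most $(K+1)e^{-ng^2/32}\le0.01$. We work on this event. Let $\sigma$ be the logistic function.

Consider the policy that goes to $s$, plays $a$, and sets $y'=b$ and $y=\mathrm{sign}(z^i)$. By (2), $ke^{-2\chi}\le g/8$. Jensen's inequality in (3) gives
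$$\log O(s)\ge\varepsilon\big(a_1-g/8-2(1-w_b)\big)\ge\varepsilon(t_0+g/2).$$
Since $\sigma'\ge1/6$ on $[0,1]$, we obtain $J(\pi^*)\ge\sigma(\varepsilon t_0)+\varepsilon g/12$.

Now take any policy $\pi$. At every leaf other than $s$, the odds are at most $e^{\varepsilon t_0}$. At $s$, let $O_b$ be the term of $b$ in (3). Multiplying this term by $e^{-\varepsilon g\pi_\tau(a\mid s,b)}$ produces odds $O'\le e^{\varepsilon t_0}$. Also,
$$\frac O{1+O}-\frac{O'}{1+O'}\le\frac{O_b}{1+O}\,\varepsilon g\,\pi_\tau(a\mid s,b)=\varepsilon g\,\nu^\pi_\tau(b\mid s)\,\pi_\tau(a\mid s,b).$$
Averaging over leaves gives $J(\pi)\le\sigma(\varepsilon t_0)+\varepsilon g\,q(\pi)$.

**Step 3. Conclusion.** The two steps give
$$\mathbb E_i\,\mathrm{SubOpt}(\hat\pi)\ge\varepsilon g\,(0.99/12-0.03)\ge\varepsilon g/20.$$
With (7), this proves the first claim. For the regret, take $\hat\pi$ uniformly from $\pi^1,\dots,\pi^T$. $\blacksquare$

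## B Technical Ingredients for the Upper Bound

### B.1 Comparing Two Models

**Lemma B.1.** *Fix $\pi$ and models $M,M'$, and let $f=\log(\nu'/\nu)$. Compute norms and $G$ in $M$. Each of the following is $\preccurlyeq$ the other two:*
$$\mathrm{dist}_\pi(M,M'),\qquad \|f\|_\pi+\|\ell\|_\pi,\qquad \big\|G\big[\eta[r'-r]^\pi\big]\big\|_\pi+\|\ell\|_\pi.$$
*Moreover, $G[f]=G[e]$, where $e_h=\eta[r_h'-r_h+\gamma(P'_h-P_h)V'_{h+1}]^\pi$.*

*Proof.* By (1), $|f|\le2\eta H$. Thus $\mathrm{Hel}^2(\nu,\nu')=\mathbb E_\nu(e^{f/2}-1)^2$ and $\mathbb E_\nu f^2$ are each $\preccurlyeq$ the other.

Replace the conditional laws of $M$ by those of $M'$ one at a time, starting from the last. The triangle inequality gives $\mathrm{dist}_\pi\preccurlyeq\|f\|_\pi+\|\ell\|_\pi$. For the converse, any two joint laws $pk$ and $p'k'$ satisfy
$$\big(\mathbb E_p\mathrm{Hel}^2(k,k')\big)^{1/2}=\mathrm{Hel}(pk,pk')\le\mathrm{Hel}(pk,p'k')+\mathrm{Hel}(p,p')\le2\,\mathrm{Hel}(pk,p'k').$$

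Next let $\Delta=\eta(V'-V)$. The Bellman equations give $f_h=e_h+\gamma P_h^\pi\Delta_{h+1}-\Delta_h$. The last two terms telescope and vanish under $G$, so $G[f]=G[e]$. Also $\|e-\eta[r'-r]^\pi\|_\pi\le2\eta H\|\ell\|_\pi$. It remains to show that $\|f\|_\pi\preccurlyeq\|G[e]\|_\pi$.

Put $\kappa_h=\Delta_h-\mathbb E_\nu\mathcal Q_h[e]$ and $X_h=G_h[e]+\gamma P_h^\pi\kappa_{h+1}$. Then $f_h=X_h-\kappa_h$. Since $\mathbb E_\nu f_h\le0\le\mathbb E_{\nu'}f_h$, we have $\mathbb E_\nu X_h\le\kappa_h\le\mathbb E_{\nu'}X_h$. Hence $|\kappa_h|\le e^{2\eta H}\mathbb E_\nu|X_h|$, and
$$\|\kappa_h\|_{L^2}\le e^{2\eta H}\big(\|G_h[e]\|_{L^2}+\|\kappa_{h+1}\|_{L^2}\big).$$
As $\kappa_{H+1}=0$, this gives $\|\kappa_h\|_{L^2}\le He^{2\eta H^2}\|G[e]\|_\pi$, and the claim follows. $\blacksquare$

### B.2 Proof of Lemma 5.1

Choose $R=\lceil\Gamma^c\rceil$ with $2^R>(1+RH^2T)^{2d}$. If $n<R$, return all models, which suffices because $\mathrm{dist}_\pi\le\sqrt2$.

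Otherwise, start with $\mathcal C$ equal to all models and run at most $R$ rounds. In each round, look for $\pi\in\Pi'$ and $M',M''\in\mathcal C$ with $\mathrm{dist}_\pi(M',M'')>\epsilon'$. Stop if there are none. If there are, play $\pi$ for $\lfloor n/R\rfloor$ episodes. Keep the models whose $H$ one-step laws under $\pi$ are all within Hellinger distance $\epsilon$ of the empirical laws.

Each true one-step law has at most $S^2AB$ atoms. With $m$ samples, Bernstein's inequality gives $|\sqrt{\tilde p}-\sqrt p|\lesssim\sqrt{x/m}$ for each atom, with probability at least $1-2e^{-x}$. So for a suitable $\epsilon=\Gamma^cn^{-1/2}$, the true model $M$ is never removed, with probability at least $1-T^{-2}$. We work on this event.

Associate with $M'$ the vector $\xi=(\eta(r'-r),\ell)\in\mathbb R^{2d}$, which has $\|\xi\|_2\preccurlyeq1$. By Lemma B.1, $\mathrm{dist}^2_\pi(M,M')$ is equivalent, up to powers of $\Gamma$, to $\xi^\top\Omega_\pi\xi$. Here $0\preceq\Omega_\pi\preceq H^2I$, and $\Omega_\pi$ depends only on $M$ and $\pi$.

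In round $t$, one of the two chosen models is at distance more than $\epsilon'/2$ from $M$ under $\pi_t$. It is within $2\epsilon$ of $M$ under all earlier policies. With $\Psi_t=\epsilon^2I+\sum_{j<t}\Omega_{\pi_j}$, its vector satisfies
$$\xi^\top\Psi_t\xi\preccurlyeq\epsilon^2,\qquad \epsilon'^2\preccurlyeq\xi^\top\Omega_{\pi_t}\xi.$$
Take $\epsilon'=\Gamma^c\epsilon$ with $c$ large enough that $\xi^\top\Omega_{\pi_t}\xi\ge\xi^\top\Psi_t\xi$. Then $\det\Psi_t$ at least doubles in each round. Completing $R$ rounds would give $2^R\le(1+RH^2T)^{2d}$, a contradiction. So the procedure stops earlier, and all surviving models are within $\epsilon'\preccurlyeq n^{-1/2}$ of $M$ on $\Pi'$. $\blacksquare$

### B.3 Proof of Lemma 5.2

Let $\Delta^\pi=\eta(V^\pi-\hat V^\pi)$ and $f^\pi=\log(\nu^\pi/\hat\nu^\pi)$. By (4) and Lemma B.1 with base model $\hat M$, the quantity $\|f^\pi\|_\pi+\|\ell\|_\pi$ is $\preccurlyeq n_0^{-1/2}$ on $\Pi^\circ$ and $\preccurlyeq n^{-1/2}$ on $\Pi'$.

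**Step 1. A Common Potential.** Fix $\pi^0\in\Pi^\circ$ and put $\Phi=\Delta^{\pi^0}$. We claim that
$$\|\Delta^\pi-\Phi\|_\pi\preccurlyeq n_0^{-1/2}\qquad\text{for all }\pi\in\Pi^\circ.\tag{8}$$

Fix $h$ and $b$, and choose $b'\ne b$. Let $\pi''$ follow $\pi$ before step $h$ and $\pi^0$ from step $h$ on. Let $\pi'$ equal $\pi''$, except that it uses the prescriptions of $\pi$ for action $b$ at step $h$. Both policies lie in $\Pi^\circ$. At step $h$, the Bellman equations give
$$f^{\pi'}(s,b')-f^{\pi''}(s,b')=\Phi_h(s)-\Delta_h^{\pi'}(s),$$
$$f^\pi(s,b)-f^{\pi'}(s,b)=\gamma\hat P^\pi(\Delta^\pi-\Phi)_{h+1}+\gamma\eta(P-\hat P)^\pi(V^\pi-V^{\pi^0})_{h+1}-\Delta_h^\pi(s)+\Delta^{\pi'}_h(s).$$
Adding them yields
$$(\Delta^\pi-\Phi)_h(s)=\gamma\hat P^\pi(\Delta^\pi-\Phi)_{h+1}(s,b)+\mathrm{err}_h(s,b).$$
Here $\mathrm{err}_h$ consists of four values of $f$ and a term of size at most $2\eta H[\ell]^\pi$.

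By (1), the laws of $s_h$ under $\pi,\pi',\pi''$ are within a factor $e^{2\eta H^2}$ of each other, and each follower action has probability at least $e^{-\eta H}/B$. Summing over the $B$ choices of $b$ gives $\hat{\mathbb E}^\pi\mathrm{err}_h^2\preccurlyeq1/n_0$. The $L^2$ norm of $(\Delta^\pi-\Phi)_h$ is at most that of $(\Delta^\pi-\Phi)_{h+1}$ plus that of $\mathrm{err}_h$. This proves (8).

**Step 2. The Parameter.** For $i=(h,s,a,b)$, define the block
$$\delta_i=\Big(\eta(r-\hat r)(i)+\gamma(P-\hat P)\Phi_{h+1}(i),\ \ (P-\hat P)(\cdot\mid i)\Big).$$
Then $\|\delta\|_2\preccurlyeq1$. Fix $\pi\in\Pi'$. The residual $e$ of Lemma B.1 equals $\langle\phi^\pi,\delta\rangle+\xi$, where $\xi_h=\gamma(P-\hat P)^\pi(\Delta^\pi-\Phi)_{h+1}$. Therefore
$$\langle\psi^\pi,\delta\rangle=G[f^\pi]-G[\xi].\tag{9}$$
Since $\|\xi\|_\pi\le4\eta H\|\ell\|_\pi$, part 1 follows.

**Step 3. The Response.** For any laws $p,\hat p$ and function $y$, factoring $p-\hat p$ and applying Cauchy–Schwarz gives
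$$|\mathbb E_py-\mathbb E_{\hat p}y|\le2\,\mathrm{Hel}(p,\hat p)\,(\mathbb E_{\hat p}y^2)^{1/2}+\mathrm{Hel}^2(p,\hat p)\,\|y\|_\infty.\tag{10}$$
By (8) and (10), $\sum_h\hat{\mathbb E}^\pi|\xi_h|\preccurlyeq(nn_0)^{-1/2}$. The operator $G$ increases this $L^1$ norm by a factor of at most $2H$.

Next, $|e^f-1-f|\preccurlyeq f^2$ and $\mathbb E_{\hat\nu}(e^f-1)=0$. So $\bar f_h=\mathbb E_{\hat\nu}f^\pi_h$ satisfies $|\bar f_h|\preccurlyeq\mathbb E_{\hat\nu}(f^\pi_h)^2$. By the definition of $G$,
$$G_h[f^\pi]-f_h^\pi=\hat{\mathbb E}^\pi\Big[\sum_{l>h}\gamma^{l-h}\bar f_l\,\Big|\,s_h,b_h\Big]-\hat{\mathbb E}^\pi\Big[\sum_{l\ge h}\gamma^{l-h}\bar f_l\,\Big|\,s_h\Big].$$
Hence $G[f^\pi]$ and $e^{f^\pi}-1$ differ by $\preccurlyeq1/n$ in $L^1$. Together with (9), this proves part 2.

**Step 4. The Value.** Telescoping the leader's Bellman equations gives
$$J(\pi)-\hat J(\pi)=\sum_h\mathbb E^\pi_M\Big[\sum_b(\nu_h^\pi-\hat\nu_h^\pi)(b\mid s_h)\hat U_h^\pi(s_h,b)+\big(u_h-\hat u_h+(P_h-\hat P_h)\hat W_{h+1}^\pi\big)(s_h,a_h,b_h)\Big].$$
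Each integrand has supremum norm $\preccurlyeq1$ and $L^2$ norm $\preccurlyeq n^{-1/2}$ under $\hat M$. By (10), replacing $\mathbb E^\pi_M$ by $\hat{\mathbb E}^\pi$ costs $\preccurlyeq1/n$. So does dropping $u-\hat u$, because $|u-\hat u|\le\ell^2/2$. Applying part 2 to the first term proves part 3. $\blacksquare$

### B.4 Proof of Lemma 5.3

A trajectory meets each pair $(h,s)$ at most once. Averaging its law over $\beta$ therefore gives its law under $\hat\nu^\pi$. Also, $\mathcal Q_h^\beta$ depends only on the choices of $\beta$ after step $h$, which are independent of $\beta_h$. This proves $\mathbb E_\beta\psi^{\pi,\beta}=\psi^\pi$.

Telescoping gives
$$Y_h^\beta(s,b):=(\mathcal Q_h^\beta[\phi^\pi]-\mathcal Q_h[\phi^\pi])(s,b)=\hat{\mathbb E}^{\pi,\beta}\Big[\sum_{l>h}\gamma^{l-h}\psi_l^\pi\,\Big|\,s_h=s,b_h=b\Big].$$
Moreover,
$$\psi_h^{\pi,\beta}(s,b)=(\psi_h^\pi+Y_h^\beta)(s,b)-(\psi_h^\pi+Y_h^\beta)(s,\beta_h(s)).$$
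Taking norms and expectations yields $\hat{\mathbb E}^\pi\mathbb E_\beta\|\psi_h^{\pi,\beta}\|\le2\sum_{l\ge h}\hat{\mathbb E}^\pi\|\psi_l^\pi\|$. Summing over $h$ completes the proof. $\blacksquare$

### B.5 Covering Polynomial Images

Bounds of the following kind are known (Zhang and Kileel, 2023). We include a short proof.

**Lemma B.2.** *Let $F:\mathbb R^k\to\mathbb R^D$ be polynomial of degree at most $H+1$, and let $0<\epsilon\le1$. The set $\{F(x)/\|F(x)\|_2:F(x)\neq0\}$ has an $\epsilon$-net of log-cardinality $O(k\log(2H/\epsilon))$.*

*Proof.* Take $N$ points of the set at pairwise distance at least $\epsilon$. A random hyperplane through the origin separates a given pair with probability at least $\epsilon/4$. So there are $m=k+\lceil8\epsilon^{-1}\log N\rceil$ hyperplanes that give the points distinct sign vectors in $\{\pm1\}^m$.

By Warren (1968), $m\ge k$ polynomials of degree at most $H+1$ in $k$ variables realize at most $(4e(H+1)m/k)^k$ such sign vectors. Thus $y=k^{-1}\log N$ satisfies $y\le\log\big(4e(H+1)(2+8y/\epsilon)\big)$. This gives $y\lesssim\log(2H/\epsilon)$. $\blacksquare$

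## C Proofs for the Online Algorithm

### C.1 Proof of Proposition 5.4

We condition on $\hat M$ and $\Pi'$.

**Step 1. Effective Dimension.** First-order optimality of $\lambda_1$ gives
$$\sum_iq^\pi(i)/\bar q(i)\le d\qquad\text{for all }\pi\in\Pi'.\tag{11}$$
We claim that, for all $\pi\in\Pi'$,
$$\operatorname{tr}(\Lambda^{-1}\Sigma_\pi)\le d_*:=d\min\{S+1,\ 1+2\gamma^2\eta^2H^3\}.\tag{12}$$

The matrix $\Lambda_0$ is diagonal. Put $X=\Lambda_0^{-1/2}(\Lambda-\Lambda_0)\Lambda_0^{-1/2}$. First-order optimality of $\lambda_2$ bounds the left side of (12) by $\operatorname{tr}(X(I+X)^{-1})\le\sum_j\min\{1,X_{jj}\}$. This is at most $D$, and the reward coordinates contribute at most $d$. It remains to bound the sum of $X_{jj}$ over transition coordinates.

For $y\in\mathbb R^S$, we have
$$\|e_i\otimes(0,y)\|^2_{\Lambda_0^{-1}}\le2\|y\|_\infty^2/w_i.\tag{13}$$
Write $q^\pi(i\mid h,s,b)$ for the probability of visiting $i$ from step $h$ on, given $(s_h,b_h)=(s,b)$. Centering over $b$ reduces second moments. So by (13), the transition part of $\operatorname{tr}(\Lambda_0^{-1}\Sigma_\pi)$ is at most
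$$2\gamma^2\eta^2H^2\sum_{h,s,b}m_h^\pi(s)\hat\nu_h^\pi(b\mid s)\sum_i\frac{q^\pi(i\mid h,s,b)^2}{w_i}.\tag{14}$$

We always have $m_h^\pi(s)\,q^\pi(i\mid h,s,b)/w_i\le q_h^\pi(s)/\bar q(i)$. This is immediate unless $(\pi,h,s)$ is heavy and $i$ is light. In that case, (1), (11) and the two thresholds give
$$q^\pi(i\mid h,s,b)\le\frac{d\,\bar q(i)}{(\omega/S)\,e^{-\eta H}/B}\le\omega,$$
which again suffices. Hence (14) is at most $2\gamma^2\eta^2H^3\sum_iq^\pi(i)/\bar q(i)\le2\gamma^2\eta^2H^3d$. Averaging over $\lambda_2$ proves (12).

Under $\pi$, light choice sites have total visitation at most $H\omega$. By (11), light transition sites have total visitation at most $\omega$. Cauchy–Schwarz and (11)–(13) therefore give
$$\sum_h\hat{\mathbb E}^\pi\|\psi^\pi_h\|_{\Lambda^{-1}}\le\sqrt{2Hd_*},\qquad \sum_iq^\pi(i)\,\|e_i\otimes(0,\hat W^\pi_{h+1})\|_{\Lambda^{-1}}\le2H\sqrt{Hd}.\tag{15}$$

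**Step 2. Sample Counts.** The reciprocals of both thresholds are $\preccurlyeq1$. By (4) and Lemma B.1, for $c_0$ large, every heavy site has $p_o\le2\bar p_o$, and its true visitation probability is at least half its pilot value. Every sampled site has $n_o\ge nw_o/4$ and $n/n_o\preccurlyeq1$. By Chernoff's bound, all these sites receive $n_o$ outcomes, except with probability $T^{-2}$.

Attach to each sampled site an independent i.i.d. sequence with law $p_o$. Let successive visits in its designated episodes read successive entries. We may then analyze $\tilde p_o$ as the empirical law of the first $n_o$ entries.

**Step 3. Bias.** Let
$$Z=\Lambda^{-1}\sum_{o\text{ heavy}}w_o\sum_z(\tilde p_o-p_o)(z)\,x_o(z).$$
Put $\mathrm{res}_o=(p_o-\hat p_o)/\bar p_o-\langle x_o,\delta\rangle$ at heavy sites, and $\mathrm{res}_o=-\langle x_o,\delta\rangle$ at light sites. Then
$$\Lambda(\hat\delta-\delta-Z)=\sum_{o,z}w_o\bar p_o(z)\,\mathrm{res}_o(z)\,x_o(z)-\frac\omega n\delta.$$
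By Cauchy–Schwarz,
$$\|\hat\delta-\delta-Z\|_\Lambda^2\le\sum_{o,z}w_o\bar p_o(z)\,\mathrm{res}_o(z)^2+\frac\omega n\|\delta\|_2^2\le\frac4n.\tag{16}$$
The last inequality follows from three observations:

- The residual vanishes at heavy transition sites.
- At heavy choice sites, Lemma 5.2(2) and (1) give $|\mathrm{res}_o|\preccurlyeq(nn_0)^{-1/2}$. This is at most $(Hn)^{-1/2}$ for $c_0$ large, and these sites have total weight at most $H$.
- By (5), light choice sites, light transition sites and the ridge term each contribute at most $1/n$.

**Step 4. Noise.** Fix a unit vector $e$ and let $\xi_o(z)=\langle e,\Lambda^{-1/2}x_o(z)\rangle$. Then $\sum_{o,z}w_o\bar p_o(z)\xi_o(z)^2\le1$. The variable $\langle e,\Lambda^{1/2}Z\rangle$ is a sum of independent centered terms $(w_o/n_o)(\xi_o-\mathbb E\xi_o)$.

By Step 2, its variance is at most $8/n$. Each term is $\preccurlyeq1/n$, because $|\xi_o(z)|\le(w_o\bar p_o(z))^{-1/2}$. For $1\le x'\le C(D+\Gamma^2)$ and $c_0$ large, Bernstein's inequality gives
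$$\mathbb P\Big(|\langle e,\Lambda^{1/2}Z\rangle|>C\sqrt{x'/n}\Big)\le2e^{-x'}.\tag{17}$$

Let $\mathcal V$ consist of all vectors $\psi_h^{\pi,\beta}(s,b)$ with $\pi\in\Pi^\circ$ and $\beta$ deterministic, together with all vectors $e_i\otimes(0,y)$. Fix $h,s,b,\beta$ and the supports of the at most $SH+1$ relevant prescriptions. Then $\psi_h^{\pi,\beta}(s,b)$ is a polynomial of degree at most $H+1$ in $O(SH)$ variables, namely the mixing weights and the entries of $\hat V^\pi$.

Thus $\mathcal V$ lies in a union of at most $HSB\cdot B^{SH}A^{3(SH+1)}+d$ polynomial images. By Lemma B.2, the normalized vectors of $\Lambda^{-1/2}\mathcal V$ have a $D^{-1/2}$-net of log-cardinality $O(\iota)$, where $\iota=SH\log(SABH)$.

Apply (17) on this net and on a $\frac12$-net of the unit sphere. The second net gives $\|\Lambda^{1/2}Z\|_2\lesssim\sqrt{(D+x)/n}$, which controls the error from rounding to the first. Combining with (16), with probability at least $1-Ce^{-x}$,
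$$|\langle v,\hat\delta-\delta\rangle|\lesssim\|v\|_{\Lambda^{-1}}\sqrt{(\iota+x)/n}\qquad\text{for all }v\in\mathcal V.\tag{18}$$

**Step 5. Putting the Bounds Together.** In the definition of $v_\pi$, write $\psi^\pi=\mathbb E_\beta\psi^{\pi,\beta}$ and apply (18) inside the expectation. Lemma 5.3 and (15) give
$$|\langle v_\pi,\hat\delta-\delta\rangle|\lesssim\big(H^2\sqrt{Hd_*}+H\sqrt{Hd}\big)\sqrt{(\iota+x)/n}.$$
The remainder in Lemma 5.2(3) is at most $n^{-1/2}$ for $c_0$ large. Substituting $d_*$ and $\iota$ proves the proposition. $\blacksquare$

### C.2 Proof of Theorem 5.5

**Step 1. Restriction to $\Pi^\circ$.** Process the prescriptions of an optimal policy backward in $h$. A prescription affects the values at its own and earlier steps only through the point $(Q_h(s,b),U_h(s,b))\in\mathbb R^2$. By Carathéodory's theorem, a mixture of three actions attains the same point. So some optimal policy uses at most three actions per prescription.

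Rounding to multiples of $1/T$ changes $Q$ by $O(H^2/T)$. It therefore changes $\log\nu$ by $O(\eta H^2/T)$ and $J$ by $\preccurlyeq1/T$. The total cost over $T$ episodes is $\preccurlyeq1$.

**Step 2. Elimination.** The initial pilot and the first phase cost at most $13Hn_0\le\Gamma^C$. Failure of the initial pilot costs at most $H/T$ in expectation, so we condition on its success.

For a completed phase $k$, we have $n_k\le T$. Let $\xi_k=\max_{\Pi_k}|\tilde J-J|\le H$. Lemma 5.1 and Proposition 5.4 give
$$\mathbb P\big(\xi_k>\Xi\sqrt{(1+x)/n_k}\big)\lesssim e^{-x}\qquad\text{for }0\le x\le2\log T.$$
Integrating this tail from $x=\log(T/n_k)$ yields
$$\mathbb E\big[\xi_k\mathbf 1\{\xi_k>\epsilon_k\}\big]\lesssim\epsilon_kn_k/T+H/T^2\lesssim\epsilon_kn_k/T.$$
In particular, $\mathbb E\xi_k\lesssim\epsilon_k$.

Let $J_k=\max_{\Pi_k}J$. If $\xi_k\le\epsilon_k$, the best policy in $\Pi_k$ survives. The maximizer of $\tilde J$ always survives. Hence $J_k-J_{k+1}\le2\xi_k\mathbf 1\{\xi_k>\epsilon_k\}$. Also, every $\pi\in\Pi_{k+1}$ satisfies $J_k-J(\pi)\le2\epsilon_k+2\xi_k$.

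The expected regret against $J_1$ after the first phase is therefore at most
$$\sum_k\Big(T\,\mathbb E[J_k-J_{k+1}]+12n_k\,\mathbb E[2\epsilon_k+2\xi_k]\Big)\lesssim\Xi\sum_{k:\,n_k\le T}\sqrt{n_k\big(1+\log(T/n_k)\big)}\lesssim\Xi\sqrt T,$$
since the $n_k$ grow geometrically. Adding the earlier costs proves the theorem. $\blacksquare$
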